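\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Tradeoff between Evolution Times and Patch Radius in Local Lindbladian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coefficient of a local Lindbladian can be learned by interpolating a few nearby Pauli responses over many evolution times, or by inverting the responses of a large region at one time. We determine the tradeoff between these resources, up to constants, for known dictionaries of bounded support and degree. Consider prepare--evolve--measure protocols that act within distance $R\ge2$ of the target term, leave all other qubits maximally mixed, and use $\kappa/\epsilon^2$ shots at $r$ distinct times, none longer than $\kappa$. For $\polylog(1/\epsilon)\le\kappa\le1/\epsilon$, the worst-case threshold for accuracy $\epsilon$ is $rR=\Theta(\log(1/\epsilon)/\log\kappa)$. The lower bound holds for an XY chain, even with adaptively chosen times and arbitrary measurements on the patch. The matching algorithm uses product states and linear programming. We also bound the classical cost of recovering $M$ coefficients from responses confined to the supports of single terms. At one constant time, the known cost $\widetilde{\cO}(M/\epsilon)$ after averaging cannot be reduced to $\poly(M)\epsilon^{-o(1)}$ unless the exponential time hypothesis fails.
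\end{abstract}

\maketitle

\section{Introduction}

Calibrating a quantum processor means estimating the couplings and noise rates that generate its dynamics, and repeating the estimate when they drift. For local Markovian models, the number of shots needed has nearly matching upper and lower bounds~\cite{Arad,LTW}. Shots are not the only cost, however. Every evolution time is a separate experimental setting. Every qubit that must be prepared and read out enlarges the part of the device involved in calibrating one term.

Existing algorithms save one of these resources by spending the other. Interpolation methods differentiate a local time trace~\cite{Franca,Arad,Mobus,Flammia}, whereas inversion methods solve coupled equations at one time~\cite{HKT,LTW}. Song, Zhang, Yuan and Wu~\cite{Song} develop both approaches on a common family of Pauli responses, which makes the comparison explicit. Their Chebyshev--Lobatto method uses $\cO(\log(1/\epsilon))$ times and a neighborhood of constant size. Once the outcomes are averaged, it needs $M\polylog(1/\epsilon)$ operations for $M$ coefficients. Their contraction method uses one time, but each estimate draws on a growing region and the cost rises to $\widetilde{\cO}(M/\epsilon)$. Can one method have the advantages of both, and what lies between them?

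We show that the relevant quantity is the \emph{product} of the number $r$ of evolution times and the radius $R$ of the accessible patch. With $\widetilde{\cO}(1/\epsilon^2)$ prepare--evolve--measure shots and a maximally mixed exterior, the worst-case threshold for learning one coefficient is
\[
 rR=\Theta\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).
\]
At constant radius, the number of Chebyshev times can therefore be reduced by a factor $\log\log(1/\epsilon)$ and no further. On the other hand, $r$ and $R$ can both be as small as $\sqrt{\log(1/\epsilon)}$. The qubits outside such a patch can shift its responses by much more than $\epsilon$, and our algorithm cancels their effect without learning them.

A separate argument applies when the whole device is measured, but only through responses on the supports of single terms, as in Ref.~\cite{Song}. With too few times, reconstruction from these responses encodes Boolean satisfiability.

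\section{Learning Model and Outline}

We use the parameterization of Ref.~\cite{Song}. The Heisenberg generator is
\begin{equation}
 \cL^\dagger=\sum_{\alpha=1}^M\theta_\alpha\cL_\alpha^\dagger,\qquad \theta\in[-1,1]^M,
\end{equation}
with a positive semidefinite Kossakowski matrix. The known dictionary consists of Hamiltonian terms $O\mapsto i[C,O]$ and of the diagonal, real and imaginary parts of dissipative terms $O\mapsto S'OS-\frac12\{S'S,O\}$. Here $C,S,S'$ are nonidentity Pauli strings. Each candidate acts on at most $s$ qubits and overlaps at most $d$ others, where $s$ and $d$ are constants. Reference~\cite{Song} also permits long Hamiltonian terms, which our algorithm does not cover.

Join two candidates when their supports overlap. The \emph{patch} $B_R(\alpha)$ is the union of the supports of all candidates within graph distance $R$ of $\alpha$.

\begin{problem}[Learning from a patch]\label{prob}
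Estimate $\theta_\alpha$ to within $\epsilon$, with probability at least $2/3$ for every admissible $\theta$. An $(r,R,\kappa)$-protocol does so with at most $\kappa/\epsilon^2$ shots of the following form. It prepares a state of $B_R(\alpha)$ and any idle ancillas, with all other qubits maximally mixed. It evolves for a time $t\in[0,\kappa]$, and then makes a finite-outcome measurement of the patch and ancillas. All choices may be random and may depend on earlier outcomes, but each run uses at most $r\ge1$ distinct nonzero times.
\end{problem}

Throughout, logarithms are natural, $\epsilon\le e^{-2}$, and
\begin{equation}
 D:=\frac{\log(1/\epsilon)}{\log\kappa}.
\end{equation}

The product $rR$ comes from the semigroup identity. With $\cE_t=e^{t\cL^\dagger}$,
\begin{equation}\label{eq:semigroup}
 \partial_t^k\cE_t(P)=\cE_t\bigl((\cL^\dagger)^kP\bigr).
\end{equation}
For $P$ near $\alpha$ and $k<R$, the operator $(\cL^\dagger)^kP$ lies inside the patch. Each time thus supplies about $R$ derivatives of a time trace, and $r$ times should determine about $rR$ of its Taylor coefficients. This count is not yet an algorithm, because the operators $(\cL^\dagger)^kP$ are unknown. Nor is it a lower bound, because the patch carries exponentially many responses and two very close times reveal a derivative directly. The proofs deal with these obstacles.

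\section{Experimental Response Estimation}\label{sec:est}

Let $\tr$ be the normalized trace, $\cP_W$ the Pauli strings supported in $W$, and $|P|$ the weight of $P$. The Pauli responses are $E_{QP}(t)=\tr[Q\,\cE_t(P)]$.

We estimate them by process shadows~\cite{Franca}. Prepare each qubit of the patch in a uniformly random Pauli eigenstate and measure it in a uniformly random Pauli basis. If the input bases agree with $Q$ and the output bases agree with $P$ on their supports, record $3^{|Q|+|P|}$ times the product of the corresponding signs. Otherwise record zero. This variable has mean $E_{QP}(t)$. By Hoeffding's inequality, $\lceil2\xi^{-2}\log(2Z/\delta)\rceil$ shots per time give
\begin{equation}\label{eq:shadow}
 |\widehat E_{QP}(t)-E_{QP}(t)|\le3^{|Q|+|P|}\xi
\end{equation}
for any $Z$ prescribed triples $(Q,P,t)$, with probability at least $1-\delta$.

As in Ref.~\cite{Song}, the \emph{post-mean cost} is the classical work done after the empirical means are formed. We call $E_{QP}(t)$ a \emph{support response} if $P$ and $Q$ both lie in the support of one candidate. Every raw response of Ref.~\cite{Song} is a linear combination of support responses.

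\section{Main Results}

\emph{Lower bound.---}In an XY chain, the exterior affects the patch at time $t$ only through $\cO(R)$ derivatives of one scalar function. A detuning multiplies this function by a phase linear in $t$. With the available shots, that phase cannot be distinguished from a fine staircase. A staircase phase can in turn be cancelled exactly, at any $r$ times away from its steps, by changing the exterior couplings.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $\kappa\ge\log(1/\epsilon)$. Take the Hamiltonian dictionary $\{Z_j,X_jX_{j+1},Y_jY_{j+1}\}$ on an open chain of at least $13\kappa r(R+1)$ qubits. Every $(r,R,\kappa)$-protocol for the coefficient of $Z_1$ satisfies
\[
 r(R+1)\ge cD .
\]
\end{theorem}

On a branching graph, the number of addressed qubits must be exponential in $D/r$, whatever the shape of the addressed set.

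\begin{corollary}\label{cor:tree}
Place the same terms on the vertices and edges of a sufficiently deep complete binary tree, and let $\kappa\ge\log(1/\epsilon)$. In Problem~\ref{prob}, replace the patch by any set of at most $F$ qubits, chosen possibly at random before the first shot. Learning the coefficient of $Z$ at the root requires $r\log(10F)=\Omega(D)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}.

\emph{Semigroup interpolation.---}The algorithm treats the operators $(\cL^\dagger)^kP$ as independent unknowns. They are the Taylor coefficients of $\cE_t(P)$ and also the inputs on the right of Eq.~\eqref{eq:semigroup}, so the identity becomes a linear system. We impose it at $r-1$ Chebyshev times and one shorter time. The short time controls the low coefficients in terms of the high ones, and the Chebyshev times control the high ones in terms of the low ones.

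\begin{theorem}\label{thm:upper}
There is a constant $C=C(s,d)$ such that the following holds for $\log^C(1/\epsilon)\le\kappa\le1/\epsilon$. If
\[
 r(R-1)\ge190D,
\]
then every coefficient has an $(r,R,\kappa)$-protocol. It is nonadaptive and ancilla-free, and uses product Pauli preparations and measurements at times in $[\kappa^{-1/3},\kappa^{-1/4}]$. Run on all qubits, it estimates all $M$ coefficients to within $\epsilon$, with failure probability at most $\delta\le1/3$, from $\kappa\epsilon^{-2}\log(M/\delta)$ shots. Its post-mean cost is $M\,2^{\cO(D/r)}\polylog(1/\epsilon)$.
\end{theorem}

The proof occupies Appendices~\ref{app:taylor}--\ref{app:resources}. The smallest admissible patch has $2^{\cO(1+D/r)}$ qubits, so Theorem~\ref{thm:upper} matches Corollary~\ref{cor:tree} as well as Theorem~\ref{thm:lower}.

\emph{Hardness of reconstruction.---}A \emph{support-response algorithm} is a deterministic algorithm that receives a dictionary and $\epsilon$, and names $r$ rational times. It may then read any support response at those times, anywhere in the system and to any number of bits. It must output $\widehat\theta$ with $\|\widehat\theta-\theta\|_\infty\le\epsilon$. We write ETH for the exponential time hypothesis~\cite{IPZ}.

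\begin{theorem}\label{thm:hard}
There are absolute constants $d$ and $c>0$ such that the following hold for dictionaries of support size six and degree at most $d$.

(a) Fix $t_0\in(0,1]$. Under ETH there is $c'>0$ such that no support-response algorithm using one time in $[t_0,1]$ runs in time $\poly(M)\,\epsilon^{-c'}$.

(b) Let $\kappa=\log^a(1/\epsilon)$ for a fixed $a\ge1$, and consider support-response algorithms using $r\le cD$ times in $[1/\kappa,1]$. Running time $\poly(M,\log(1/\epsilon))$ implies $\mathrm{FP}=\#\mathrm P$, and running time $\poly(M)\,2^{o(D)}$ contradicts ETH.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Part (a) covers the canonical time of Ref.~\cite{Song}, which is bounded below in terms of $s$ and $d$. Under ETH, the $\epsilon$-dependence of its cost $\widetilde{\cO}(M/\epsilon)$ can thus be improved at most to a smaller power. Part (b) shows that the wider responses used in Theorem~\ref{thm:upper} are essential. With them, $\cO(\log(1/\epsilon)/(\log\log(1/\epsilon))^2)$ times give post-mean cost $M\polylog(1/\epsilon)$. With support responses alone, the same task is $\#\mathrm P$-hard.

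\section{Discussion}

Interpolation and single-time inversion sit near the two ends of one tradeoff, along which doubling the radius halves the number of evolution times. Since the instance in Theorem~\ref{thm:lower} has no dissipation, the same limit applies to Hamiltonian learning.

The results have several restrictions. They are worst-case statements, and the constants are not optimized. Theorem~\ref{thm:lower} excludes control during the evolution and quantum memory between shots. Theorem~\ref{thm:hard} concerns the post-mean cost, and does not show that reconstruction costs more than collecting the data. Two questions remain open: whether Corollary~\ref{cor:tree} survives an adaptive choice of qubits, and whether Theorem~\ref{thm:hard} extends to all responses of any fixed weight.

\appendix

\section{Comparison with related work}

Polynomial interpolation of local responses was developed by Stilck Fran\c{c}a \emph{et al.}~\cite{Franca}. Recent Lindbladian algorithms use $\cO(\log(1/\epsilon))$ interpolation times~\cite{Arad,Song,Flammia}. Single-time inversion goes back to Haah, Kothari and Tang~\cite{HKT} and was extended to Lindbladians in Refs.~\cite{LTW,Song}. Shortening the times in these methods gives essentially the endpoints $R=\cO(1)$ and $r=1$ of Theorem~\ref{thm:upper}. Our algorithmic contribution is the product law between them. Equations of motion have long served as linear constraints on a generator~\cite{Bairey}. Here they constrain many powers of the generator at once.

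Earlier lower bounds for Lindbladian learning concern the number of shots, the total evolution time, or the shortest available time~\cite{Arad,LTW,Mobus,ChenYu,Ivashkov}. We know of none that bounds the number of distinct times as a function of accuracy. Learning through a small probe is studied in Refs.~\cite{Burgarth,Sone,CCH,Liu}. The closest of these is the work of Sone and Cappellaro~\cite{Sone}, who count the sampling points that a realization algorithm needs to identify a whole finite chain. Theorem~\ref{thm:lower} concerns one accessible coefficient at finite accuracy, and covers every protocol in Problem~\ref{prob}. Describing a chain by the spectral measure of its end site is classical, and was used for tomography by Burgarth, Maruyama and Nori~\cite{Burgarth}. Moment matching also appears, for a different purpose, in the lower bound of Ref.~\cite{LTW}.

Cubitt, Eisert and Wolf~\cite{CEW} proved that extracting a Markovian generator from snapshots is NP-hard, using the branches of the matrix logarithm. Theorem~\ref{thm:hard} applies even at short times, where the solution is unique and well conditioned~\cite{Song}.

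\section{The lower bound}\label{app:lower}

Set $q=R+1$ and
\begin{equation}
 L=2q(2r+1),\quad K=\max\{L,\lceil\kappa\rceil\},\quad N=2K+1,\quad
 \vartheta=6\epsilon,\quad \eta=\frac1{100q\sqrt\kappa},\quad \sigma=\frac{\eta}{50r}.
\end{equation}
The patch consists of the first $q$ qubits, and $N\le13\kappa rq$. All terms reaching beyond qubit $N$ have coefficient zero.

\subsection{Patch channels of an XY chain}

For a real symmetric tridiagonal $N\times N$ matrix $J$, put $n_j=(1-Z_j)/2$ and
\[
 H(J)=\sum_jJ_{jj}n_j+\frac12\sum_jJ_{j,j+1}(X_jX_{j+1}+Y_jY_{j+1})=\sum_{j,k}J_{jk}c_j^\dagger c_k,
\]
where $c_j=Z_1\cdots Z_{j-1}|0\rangle\langle1|_j$. The unitary $U=e^{-itH(J)}$ obeys $U^\dagger c_jU=\sum_k(e^{-itJ})_{jk}c_k$.

\begin{lemma}\label{lem:wick}
Suppose $U^\dagger c_jU=\sum_ku_{jk}c_k$. The channel that $U$ induces on the first $q$ qubits, with the others maximally mixed, depends only on the block $(u_{jk})_{j,k\le q}$.
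\end{lemma}

\begin{proof}
Monomials in $c_j,c_j^\dagger$ with $j\le q$ span the operators on the patch. The channel is therefore determined by $\tr[O\,U^\dagger O'U]$ for such monomials $O,O'$. By Wick's theorem for the maximally mixed state, this is a fixed polynomial in the traces of pairs of factors. Each pair trace is $0$, $1/2$, $u_{jk}/2$ or $\overline{u_{jk}}/2$, with $j,k\le q$.
\end{proof}

For $w\in\mathbb R^N$, indexed by $l=-K,\ldots,K$, define
\[
 G_w(z)=\sum_lw_lz^l,\qquad g_w(t)=G_w(e^{-it/K}),\qquad
 \cN=\{v\in\mathbb R^N:g_v^{(k)}(0)=0\text{ for }0\le k<2q\}.
\]
Let $w^0$ be the uniform probability vector, and let
\[
 \cW=\{w^0+v:\ v\in\cN,\ \|v\|_\infty\le1/(2N)\}.
\]
Each $w\in\cW$ is a strictly positive probability measure on the points $x_l=l/K$. All these measures have the same moments up to order $2q-1$.

Let $\pi_0,\ldots,\pi_{N-1}$ be the orthonormal polynomials of $w$, with positive leading coefficients. Let $J(w)$ be the matrix of multiplication by $x$ in this basis. It is real, symmetric and tridiagonal, with norm one and $J(w)_{11}=0$. The polynomials $\pi_0,\ldots,\pi_{q-1}$ depend only on the shared moments. For $j,k\le q$,
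\begin{equation}\label{eq:block}
 (e^{-itJ(w)})_{jk}=\sum_lw_l\,\pi_{j-1}(x_l)\pi_{k-1}(x_l)e^{-itx_l}=(\pi_{j-1}\pi_{k-1})(i\partial_t)\,g_w(t).
\end{equation}
The block in Lemma~\ref{lem:wick} is thus a fixed complex-linear function of $g_w(t),\ldots,g_w^{(2q-2)}(t)$.

\subsection{Cancelling a staircase phase}

For $o\in[0,\eta)$, let $\phi_o(t)=\eta\lfloor(t+o)/\eta\rfloor$. Then $\phi_o(0)=0$ and $|\phi_o(t)-t|\le\eta$.

Let $\mathsf T\subset(0,\kappa]$ have at most $r$ elements. Call $o$ \emph{good} for $\mathsf T$ if any two points of $\mathsf T\cup\{0\}$ at distance less than $\sigma$ have the same value of $\phi_o$. There are at most $r$ consecutive pairs, so a uniformly random $o$ is good with probability at least $1-r\sigma/\eta=0.98$.

\begin{lemma}\label{lem:cancel}
If $o$ is good for $\mathsf T$, there is a linear map $B:\mathbb R^N\to\cN$ such that, for every $w$,
\[
 g_{w+Bw}^{(k)}(t)=e^{i\vartheta\phi_o(t)}g_w^{(k)}(t)\qquad(t\in\mathsf T,\ 0\le k<2q),
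\]
and $\|B\|_{\infty\to\infty}\le\beta:=4NK\vartheta\,(16K/\sigma)^L$.
\end{lemma}

\begin{proof}
For $t\in\mathsf T\cup(-\mathsf T)\cup\{0\}$, put $z_t=e^{-it/K}$ and $\chi_t=e^{i\vartheta\,\mathrm{sgn}(t)\phi_o(|t|)}-1$. The nodes $z_t$ are distinct because $|t|\le K$. If $\chi_t\ne\chi_{t'}$, goodness gives $|t-t'|\ge\sigma$, and hence $|z_t-z_{t'}|\ge2\sigma/(\pi K)$.

Let $\mathcal U$ be the union of the closed discs of radius $\varrho=\sigma/(4K)$ about the nodes. Discs with different values $\chi_t$ are disjoint. These values therefore extend to a locally constant function $\chi$ near $\mathcal U$.

Put $\Omega(z)=\prod_t(z-z_t)^{2q}$, which has degree at most $L$. Let $V$ be the unique polynomial of degree below $\deg\Omega$ that agrees with $\chi G_w$ to order $2q$ at each node. Hermite's formula~\cite{Davis} gives
\[
 V(\zeta)=\frac1{2\pi i}\oint_{\partial\mathcal U}\frac{\Omega(z)-\Omega(\zeta)}{z-\zeta}\,\frac{\chi(z)G_w(z)}{\Omega(z)}\,dz .
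\]
The interpolation data are invariant under complex conjugation, so $V$ has real coefficients. Since $L\le K$, we can define $Bw$ by $G_{Bw}=V$. The condition at $z_0=1$ gives $Bw\in\cN$. The conditions at the other nodes give the stated identity.

On $\partial\mathcal U$ we have
\[
 |\Omega|\ge\varrho^L,\qquad|\chi|\le2K\vartheta,\qquad|G_w|\le N(1-\varrho)^{-K}\|w\|_\infty\le2N\|w\|_\infty .
\]
The coefficients of $\Omega$ have total modulus at most $2^L$, and $|z|\le2$. Each coefficient in $\zeta$ of the difference quotient is therefore at most $4^L$. The contour has length at most $2\pi\varrho(2r+1)\le2\pi$. Multiplying these bounds gives $\beta$.
\end{proof}

\subsection{Adaptive protocols}

Draw $w$ uniformly from $\cW$. Let $\PP_0$ and $\PP_1$ be the laws of the protocol's transcript under $H(J(w))$ and $H(J(w)+\vartheta I)$, respectively. Both Hamiltonians have all Pauli coefficients in $[-1,1]$. Their coefficients of $Z_1$ are $0$ and $-3\epsilon$.

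\begin{proposition}\label{prop:tv}
If $\beta\le1/(100N)$, the total variation distance between $\PP_0$ and $\PP_1$ is at most $0.12$.
\end{proposition}

\begin{proof}
By convexity we may fix the protocol's internal randomness. Under $\PP_1$, the patch channel is that of $H(J(w))$ followed by the rotation $e^{-i\vartheta t\hat n}$, where $\hat n=\sum_{j\le q}n_j$. Define $\PP_2$ by drawing one uniform offset $o$ for the whole run and replacing $t$ by $\phi_o(t)$ in this rotation.

\emph{Comparison of $\PP_1$ and $\PP_2$.} Fix $w$, $o$ and the earlier outcomes. The two states before the next measurement differ by a unitary whose eigenphases have modulus at most $q\vartheta\eta$. Their root fidelity is at least $1-(q\vartheta\eta)^2/2$, and so is the Bhattacharyya coefficient of the two outcome distributions. By induction over the shots, the transcripts have Bhattacharyya coefficient at least $1-\kappa(q\vartheta\eta)^2/(2\epsilon^2)$. Their distance is thus at most $\sqrt\kappa\,q\vartheta\eta/\epsilon=0.06$. Averaging over $w$ and $o$ preserves this bound.

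\emph{Comparison of $\PP_0$ and $\PP_2$.} Fix a transcript $\omega$ with $\PP_0(\omega)>0$. It determines the set $\mathsf T$ of nonzero times used. Let $o$ be good for $\mathsf T$, and take $B$ from Lemma~\ref{lem:cancel}.

Let $\cW^-$ be $\cW$ contracted about $w^0$ by the factor $1-3\beta$. Since $\|w\|_\infty\le3/(2N)$ on $\cW$, the map $w\mapsto w+Bw$ sends $\cW^-$ into $\cW$. The eigenvalues of its linear part on $\cN$ lie within $\beta$ of one. It is therefore injective, with Jacobian at least $(1-\beta)^N$.

By Eq.~\eqref{eq:block} and Lemma~\ref{lem:cancel}, the matrices $e^{-i\vartheta\phi_o(t)}e^{-itJ(w+Bw)}$ and $e^{-itJ(w)}$ have the same leading block for all $t\in\mathsf T$. Lemma~\ref{lem:wick} then gives $\PP_2(\omega\mid w+Bw,o)=\PP_0(\omega\mid w)$. Changing variables and averaging over the good offsets yields
\[
 \PP_2(\omega)\ge0.98\,(1-\beta)^N\,\PP_0(\omega,\ w\in\cW^-).
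\]
The right side is also at most $\PP_0(\omega)$. The map $B$ depends on $\omega$, but $\cW^-$ does not, so we may sum over $\omega$:
\[
 \sum_\omega\min\{\PP_0(\omega),\PP_2(\omega)\}\ge0.98\,(1-\beta)^N(1-3\beta)^N\ge0.94 .
\]
This distance is also at most $0.06$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A successful protocol makes the distance between $\PP_0$ and $\PP_1$ at least $1/3$. Hence $\beta>1/(100N)$, that is,
\[
 1/\epsilon<2400\,N^2K\,(16K/\sigma)^L .
\]
Taking logarithms gives $\log(1/\epsilon)=\cO(rq\log(2\kappa rq))$. If $rq\ge\log(1/\epsilon)$, the claim holds because $\kappa\ge2$. Otherwise $2\kappa rq\le\kappa^3$, and again $rq=\Omega(D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Take $q=\lceil\log_2(10F)\rceil$. Lay the chain along a uniformly random path down from the root, and set all other coefficients to zero. A vertex below the first $q$ levels lies on the path with probability at most $2^{-q}$. With probability at least $0.9$, the addressed set therefore meets the path only in its first $q$ vertices. In that event the remaining addressed qubits are idle ancillas, and Proposition~\ref{prop:tv} applies. If $\beta\le1/(100N)$, the overall distance is at most $0.22<1/3$. As above, it follows that $rq=\Omega(D)$.
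\end{proof}

\section{Local Taylor bounds and coefficient extraction}\label{app:taylor}

Let $\|O\|$ be the sum of the moduli of the Pauli coefficients of $O$. For matrices, $\|\cdot\|$ is the induced norm. We use the following consequence of the term-norm and Pauli-transfer lemmas of Ref.~\cite{Song}. Each candidate $a$ has a Pauli string $P_a$ on its support such that, for every Pauli string $Q$, the operator $\cL_a^\dagger(Q)$ is $P_aQ$ times a scalar of modulus at most two. The scalar is zero if the supports of $a$ and $Q$ are disjoint.

Fix $\alpha$ and $P\in\cP_{B_1(\alpha)}$. Let $\cV_k$ be the set of Pauli strings obtainable from $P$ by applying at most $k$ candidate terms. Put $\Gamma=2(d+1)^2$ and $A=(3^s\Gamma)^{d+1}$.

\begin{lemma}\label{lem:local}
We have $\cV_k\subseteq\cP_{B_{k+1}(\alpha)}$ and $\sum_{Q\in\cV_k}3^{|Q|}\le A^{k+1}$. For $Q\in\cV_k$ and $i\ge0$,
\[
 \|(\cL^\dagger)^iQ\|\le[(k+1)\Gamma]^i\,i! .
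\]
\end{lemma}

\begin{proof}
The terms applied, together with $\alpha$ and its neighbors, form a connected set of at most $v=(d+1)(k+1)$ candidates within distance $k+1$ of $\alpha$. This gives the inclusion and $|Q|\le sv$.

Such a set is the range of a walk of $2v$ steps from $\alpha$, with pauses allowed. There are thus at most $(d+1)^{2v}$ sets. Each yields at most $2^v$ strings $P\prod_aP_a$ up to phase. Hence $|\cV_k|\le\Gamma^v$, which gives the second claim.

After $j$ further terms have been applied to $Q$, at most $(v+j)(d+1)\le(j+1)v(d+1)$ candidates overlap the result. Each contributes a factor of at most two. Multiplying over $j<i$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:extract}
Estimates of $\cL^\dagger(P)$ with error at most $\epsilon'$, for all $P\in\cP_{B_1(\alpha)}$, determine $\theta_\alpha$ to within $2\epsilon'$.
\end{lemma}

\begin{proof}
Write $\cL^\dagger(O)=\sum a_{S,S'}SOS'$ and $W=B_1(\alpha)$. For $S,S'\in\cP_W$, the full-system response formula of Ref.~\cite{Song} states that
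\[
 4^{-|W|}\sum_{P\in\cP_W}\tr[(SPS')^\dagger\cL^\dagger(P)]=\sum_{T\in\cP_{W^c}}a_{S\otimes T,S'\otimes T}.
\]
Let $S,S'$ be the labels of $\alpha$, with one of them equal to $I$ for a Hamiltonian term. Every candidate contributing on the right overlaps $\alpha$, so it is supported in $W$. Only $T=I$ remains, and $a_{S,S'}$ is determined to within $\epsilon'$. Finally, $\theta_\alpha$ is one of $(a_{C,I}-a_{I,C})/2i$, $a_{S,S}$, $2\,\mathrm{Re}\,a_{S',S}$ and $2\,\mathrm{Im}\,a_{S',S}$.
\end{proof}

\section{Semigroup interpolation}\label{app:interp}

We use two classical inequalities~\cite{BE}. Bernstein's inequality states that $\sup|F'|\le n\sup|F|$ for a trigonometric polynomial of degree $n$. Markov's inequality states that $\sup|f'|\le2n^2\sup|f|$ on $[0,1]$ for a polynomial of degree $n$.

For $j=1,\ldots,r-1$, let $\varphi_j=\frac{(2j-1)\pi}{2(r-1)}$ and $x_j=(1-\cos\varphi_j)/2$.

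\begin{lemma}\label{lem:sampling}
Let $r\ge2$ and $\mu\ge1$. A real polynomial $f$ of degree at most $n\le(r-1)\mu/9$ satisfies
\[
 \sup_{[0,1]}|f|\le15\max_j\max_{0\le k<\mu}|f^{(k)}(x_j)| .
\]
\end{lemma}

\begin{proof}
The function $F(\varphi)=f((1-\cos\varphi)/2)$ attains its largest modulus at some $\varphi_j+u$ with $|u|\le\pi/(2(r-1))$. Expand it about $\varphi_j$ through order $\mu-1$. By Bernstein's inequality, the remainder is at most
\[
 \frac{(n|u|)^\mu}{\mu!}\sup|f|\le\Bigl(\frac{e\pi}{18}\Bigr)^\mu\sup|f|\le\frac12\sup|f| .
\]
The Taylor polynomial is a truncation in $u$ of $\sum_{k<\mu}f^{(k)}(x_j)\Delta(u)^k/k!$, where $\Delta(u)=(\cos\varphi_j-\cos(\varphi_j+u))/2$. The series of $\Delta$ is majorized by $(e^{|u|}-1)/2\le2$. The Taylor polynomial therefore has modulus at most $e^2\max_{k<\mu}|f^{(k)}(x_j)|$. Since $2e^2<15$, the claim follows.
\end{proof}

Fix an integer $m\ge1$ and a time $\tau>0$. Set
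\begin{equation}\label{eq:params}
 \mu=\lceil m/2\rceil,\quad n=\max\{m,\lfloor(r-1)\mu/9\rfloor\},\quad\lambda=(2An)^4,\quad h=\tau/\lambda,\quad t_j=\tau x_j .
\end{equation}
The evolution times are $h,t_1,\ldots,t_{r-1}$. Regard $E(t)$ and $\widehat E(t)$ as matrices indexed by $\cV_m$, and let $\Pi_k$ project onto the span of $\cV_k$.

Consider tuples $y=(y_0,\ldots,y_n)$ with $y_i$ in the real span of $\cV_{\min(i,m)}$. Put $p_y(x)=\sum_iy_ix^i/i!$, and define the seminorm
\begin{equation}\label{eq:res}
 \res(y)=\max\Bigl\{\max_{0\le k<m}\bigl\|\Pi_{k+1}\bigl(p_y^{(k)}(1)-\widehat E(h)y_k\bigr)\bigr\|,\ \
 A^{-m}\max_j\max_{0\le k<\mu}\bigl\|p_y^{(k)}(t_j/h)-\widehat E(t_j)y_k\bigr\|\Bigr\}.
\end{equation}
The second group is absent when $r=1$. The algorithm finds a minimizer $\widehat y$ of $\res$ subject to $y_0=P$. It returns $\widehat y_1/h$ as its estimate of $\cL^\dagger(P)$.

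\begin{proposition}[Stability]\label{prop:stable}
Suppose $\|\widehat E(t)-I\|\le1/15$ at all $r$ times. Every tuple $u$ with $u_0=0$ satisfies $\max_i\|u_i\|\le5\res(u)$.
\end{proposition}

\begin{proof}
Put $U=\max_i\|u_i\|$ and $\rho=\res(u)$. It suffices to prove $\|u_i\|\le\rho+0.8U$ for all $i\ge1$.

\emph{Low coefficients.} For $k<m$, we have $p_u^{(k)}(1)=\sum_{l\ge0}u_{k+l}/l!$ and $\Pi_{k+1}u_{k+1}=u_{k+1}$. The first group in Eq.~\eqref{eq:res} gives
\[
 \|u_{k+1}\|\le\rho+\|(\widehat E(h)-I)u_k\|+\sum_{l\ge2}\frac{\|u_{k+l}\|}{l!}\le\rho+\Bigl(\frac1{15}+e-2\Bigr)U\le\rho+0.8U .
\]

\emph{High coefficients.} These exist only if $n>m$, and then $r\ge2$ and $n\le(r-1)\mu/9$. Let $f(x)$ be one Pauli coefficient of $p_u(\lambda x)$. The second group gives $|f^{(k)}(x_j)|\le\lambda^k(2U+A^m\rho)$ for $k<\mu$. Since $\mu-1\le m/2$ and $15\le\sqrt\lambda$, Lemma~\ref{lem:sampling} yields
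\[
 \sup|f|\le\lambda^{(m+1)/2}(2U+A^m\rho).
\]
The corresponding Pauli coefficient of $u_i$ is $\lambda^{-i}f^{(i)}(0)$. By Markov's inequality, its modulus is at most $(2n^2/\lambda)^i\sup|f|$. There are at most $A^{m+1}$ Pauli coefficients, so for $i>m$,
\[
 \|u_i\|\le\Bigl(\frac{2An^2}{\sqrt\lambda}\Bigr)^{m+1}(2U+A^m\rho)=\frac{2U+A^m\rho}{(2A)^{m+1}}\le\rho+0.8U .\qedhere
\]
\end{proof}

\begin{proposition}[Error bound]\label{prop:error}
Suppose $(m+1)\Gamma\tau\le1/31$ and $A^{2m+2}\xi\le1/30$. Suppose also that Eq.~\eqref{eq:shadow} holds for all entries at all $r$ times. Then
\[
 \|\widehat y_1/h-\cL^\dagger(P)\|\le\frac{10}h\bigl(A^3\xi+2(2\Gamma\tau)^{n+1}\bigr).
\]
\end{proposition}

\begin{proof}
For $k,l\le m$ and $v$ in the span of $\cV_k$, Eq.~\eqref{eq:shadow} and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:noise}
 \|\Pi_l(\widehat E(t)-E(t))v\|\le A^{k+l+2}\xi\|v\| .
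\end{equation}
Lemma~\ref{lem:local} also gives $\|E(t)-I\|\le\sum_{i\ge1}31^{-i}=1/30$ for $t\le\tau$. Thus Proposition~\ref{prop:stable} applies.

Let $y_i^*=h^i\Pi_m(\cL^\dagger)^iP$. For $i\le m$ the projection has no effect. By Eq.~\eqref{eq:semigroup}, for $k\le m$ and $t\le\tau$,
\[
 \|p_{y^*}^{(k)}(t/h)-E(t)y_k^*\|\le\sum_{i>n}\frac{h^kt^{i-k}}{(i-k)!}\|(\cL^\dagger)^iP\|
 \le\frac{k!}{\lambda^k}\sum_{i>n}\binom ik(\Gamma\tau)^i\le2(2\Gamma\tau)^{n+1}.
\]
Moreover, $\|y_k^*\|\le(h\Gamma m)^k\le A^{-2k}$ for $k\le m$. By Eq.~\eqref{eq:noise}, replacing $E$ by $\widehat E$ changes each term of $\res(y^*)$ by at most $A^3\xi$. Hence
\[
 \res(y^*)\le A^3\xi+2(2\Gamma\tau)^{n+1}.
\]
Minimality gives $\res(\widehat y-y^*)\le2\res(y^*)$. Apply Proposition~\ref{prop:stable} to $\widehat y-y^*$.
\end{proof}

\section{Parameters and resource accounting}\label{app:resources}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
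Write $b=\log(1/\epsilon)\ge2$, so that $1\le D\le b$. We may reduce $r$ until $r\le\lceil190D\rceil$. Use Eq.~\eqref{eq:params} with
\[
 m=\lceil190D/r\rceil,\qquad\tau=\kappa^{-1/4},\qquad\xi=\frac{\epsilon h}{80A^3}.
\]
Then $m+1\le R$, so by Lemma~\ref{lem:local} all required responses lie in the patch. We have $n\le rm\le381D$. We also have $n+1\ge rm/19\ge10D$. This follows from $n\ge m$ when $r\le19$, and from $n+1\ge(r-1)m/18$ otherwise.

\emph{Accuracy.} Since $\kappa\ge b^C$ and $r,m,n=\cO(b)$, a large enough $C(s,d)$ ensures
\[
 (m+1)\Gamma\tau\le\tfrac1{31},\qquad2\Gamma\tau\le\kappa^{-1/5},\qquad h,t_j\ge\kappa^{-1/3},\qquad A^{2m+2}\le A^{384D}\le\kappa^D=1/\epsilon .
\]
Run the algorithm for each $P\in\cP_{B_1(\alpha)}$. By Proposition~\ref{prop:error} and Lemma~\ref{lem:extract}, the error in $\theta_\alpha$ is at most
\[
 \frac{20A^3\xi}h+40\kappa^{1/3}\kappa^{-2D}=\frac\epsilon4+40\kappa^{1/3}\epsilon^2\le\frac\epsilon2 ,
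\]
where the last step uses $\epsilon\le1/\kappa$.

\emph{Shots.} We need Eq.~\eqref{eq:shadow} for $Z\le r\,4^{s(d+1)}A^{2m+2}$ triples, so $\log Z=\cO(b)$. For failure probability $1/3$, the total number of shots is $\cO(b^2\kappa^{2/3}\epsilon^{-2})$. This is at most $\kappa/\epsilon^2$ for large $C$. If all qubits are prepared at random, the exterior of each patch is maximally mixed on average. The same shots then serve every $\alpha$, and a union bound gives the factor $\log(M/\delta)$.

\emph{Post-mean cost.} Minimizing Eq.~\eqref{eq:res} is a linear program with $A^{m+1}\poly(b)$ variables and constraints. Rounding its coefficients to $\poly(b)$ bits changes $\res(y)$ by at most $\xi\max_i\|y_i\|$. By Proposition~\ref{prop:stable} and $\max_i\|y_i^*\|\le1$, this less than doubles the error bound. Each program is thus solved in time $2^{\cO(m)}\poly(b)$, and there are $\cO(M)$ programs.
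\end{proof}

\section{Hardness of reconstruction from support responses}\label{app:hard}

Let $\psi$ be a formula with $\ell$ clauses of at most three literals, in which each variable occurs at most three times. Let $p_\psi$ be its fraction of satisfying assignments, a multiple of $2^{-3\ell}$. Computing $p_\psi$ is $\#\mathrm P$-hard~\cite{Valiant}. Under ETH, deciding whether $p_\psi>0$ cannot be done in time $\cO(2^{c_0\ell})$, for some $c_0>0$~\cite{IPZ}. In both statements, the bound on occurrences comes from replacing each variable by a cycle of equivalent copies.

We construct a Lindbladian with one parameter $x$ proportional to $p_\psi$. The parameter enters only one support response, and is chosen so that this response vanishes at the named times. All the data can then be produced without knowing $x$.

\subsection{Token dynamics}

Use one qubit for each variable of $\psi$, together with further \emph{token qubits}. A \emph{rule} $e$, written $I_e\to O_e$, consists of disjoint sets of token qubits with $I_e\ne\emptyset$ and $|I_e|+|O_e|\le3$. It carries a label $f_e$, a function of at most three variables with values in $[-1,1]$. Let $W_e$ be the set of at most six qubits involved.

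The channel $\Phi_e$ measures $W_e$ in the $Z$ basis, with outcomes $z_v=\pm1$. It leaves the variables in their measured states and makes $O_e$ maximally mixed. It prepares $I_e$ in the state
\[
 2^{-|I_e|}\Bigl(I+f_e(z)\prod_{v\in O_e}z_v\prod_{u\in I_e}Z_u\Bigr).
\]
Each qubit will belong to at most three rules. Add completely depolarizing single-qubit channels until every token qubit belongs to exactly three channels. Let $\cL=\gamma\sum_\Phi(\Phi-\mathrm{Id})$, summed over all channels.

The dictionary consists of all Pauli--GKSL terms supported in some $W_e$, so its degree is bounded by an absolute constant. A small rational constant $\gamma\le1/12$ puts every coefficient in $[-1,1]$.

Call a factor $Z$ on a token qubit a \emph{token}. For a Pauli string $P$, let $\nu(P)$ count the channels that touch a token or an $X$ or $Y$ factor of $P$. The adjoints of all other channels fix $P$. Say that $e$ is \emph{enabled} if $P$ has no $X$ or $Y$ in $W_e$ and its tokens in $W_e$ are exactly $I_e$. In that case $e$ can \emph{fire}: the map $\Phi_e^\dagger$ replaces these tokens by tokens on $O_e$ and multiplies by $f_e$. Every other channel counted by $\nu(P)$ annihilates $P$.

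Neither $\nu$ nor the enabled rules depend on factors $Z$ on variable qubits. The Dyson series is therefore
\begin{equation}\label{eq:dyson}
 \cE_t(P)=\sum_{e_1,\ldots,e_k}f_{e_1}\cdots f_{e_k}P_k\;\gamma^k\!\!\int_{0<s_1<\cdots<s_k<t}\!\!e^{-\gamma\sum_{i=0}^k\nu(P_i)(s_{i+1}-s_i)}\,ds .
\end{equation}
The sum runs over firing sequences, $P_0=P,P_1,\ldots,P_k$ are the strings obtained by moving the tokens, $s_0=0$, and $s_{k+1}=t$. A sequence contributes to a response on $W_e$ only if its tokens start and end in $W_e$.

One rule, the \emph{special} rule $I_*\to O_*$, has the constant label $x$. No other rule has the same input and output sets, so $\gamma x=\tr[Z_{O_*}\cL^\dagger(Z_{I_*})]$, where $Z_S=\prod_{u\in S}Z_u$. An $\epsilon$-accurate estimate of $\theta$ thus gives $x$ to within $\cO(\epsilon)$.

\subsection{One constant time}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
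Pad $\psi$ with true clauses until $\ell\ge4$ is a power of two. Take two complete binary trees of token qubits, with roots $u_*,v_*$ and $\ell/2$ leaves each. Give leaf $i$ two further token qubits $a_i,b_i$, its \emph{flags}. The rules are as follows.
\begin{enumerate}
\item A branching rule, with label $1$, takes each internal node to its two children.
\item A leaf rule $\{i\}\to\{a_i,b_i\}$ is labelled by the indicator of clause $i$.
\item An erasure rule $\{b_i,a_{i+1}\}\to\emptyset$ has label $1$, with indices modulo $\ell$.
\item The special rule is $\{u_*,v_*\}\to\emptyset$.
\end{enumerate}

Consider a sequence whose tokens start and end in $W_e$. If $e$ is a leaf or erasure rule, no other rule is ever enabled. Otherwise, note that each token qubit outside $W_e$ is filled and emptied equally often. Applied to the flags, this shows that all leaf and erasure rules fire the same number $k$ of times.

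If $e$ is a branching rule, the other tree never holds a token. Then $k=0$, and the same balance along the tree shows that only $e$ can fire. If $e$ is special, every branching rule also fires $k$ times, and $k\le1$ because the roots are never refilled. In all cases $e$ fires at most once.

With one exception, every support response is therefore given by at most one firing, does not involve $x$, and can be computed from Eq.~\eqref{eq:dyson}. The exception is
\[
 E_{I,Z_{u_*}Z_{v_*}}(t)=xH_0+p_\psi H_1 .
\]
Here $H_0$ is the weight of the special rule alone, and $\gamma te^{-6\gamma t}\le H_0\le\gamma t$. The number $H_1$ is the total weight of the sequences that fire each of the other $3\ell-2$ rules once. Thus $H_1\le(\gamma t)^{3\ell-2}\le H_0$.

To bound $H_1$ from below, divide $[0,t]$ from its end into windows of lengths $t/2,t/4,\ldots$. Fire the erasure rules in the last window. Fire the $\ell2^{-j}$ rules at height $j\ge0$ above the leaves in the window of length $t2^{-j-2}$. Every such choice of times is admissible. Since $\sum_{j\ge0}(j+2)2^{-j}=6$ and $\nu=\cO(\ell)$,
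\[
 H_1\ge(\gamma t)^{3\ell-2}\,2^{-7\ell}e^{-\cO(\ell)} .
\]

For the time $t$ named by the algorithm, set $x=-p_\psi H_1/H_0\in[-1,0]$. The exceptional response is then zero, so every query can be answered with polynomial overhead. If $\psi$ is unsatisfiable, $x=0$. Otherwise $|x|\ge2^{-C\ell}$, with $C=C(t_0)$. An accuracy $\epsilon=2^{-\Theta(\ell)}$ decides satisfiability, and $M=\cO(\ell)$. For small enough $c'$, running time $\poly(M)\epsilon^{-c'}$ contradicts ETH.
\end{proof}

\subsection{Several times}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Take $\ell$ large and even, and choose $\epsilon$ with $\lfloor cD\rfloor=\ell$. Then $r\le\ell\le\kappa$ and $\log(1/\epsilon)=\cO(\ell\log\ell)$.

Every rule now moves one token along an edge of the following acyclic graph. A path of $\ell$ edges, labelled by the clause indicators, leads from $u_*$ to $a_1$. Paths $a_1\to\cdots\to a_\ell$ and $b_\ell\to\cdots\to b_1=v_*$ have label $1$. Rungs $a_i\to b_i$ have constant labels $c_i$. The special rule is $u_*\to v_*$.

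Firings preserve the number of tokens and move them forward. A nonempty sequence that starts and ends in $W_e$ must therefore carry a single token from the tail of $e$ to its head. Unless $e$ is special, there are at most $\ell$ such paths, and none uses the special rule or more than one clause. These responses are computable in polynomial time.

For a single token we have $\nu=3$. By Eq.~\eqref{eq:dyson}, the remaining response is
\[
 E_{Z_{v_*},Z_{u_*}}(t)=\gamma t\,e^{-3\gamma t}\Bigl[x+p_\psi\,y^{\ell/2}\sum_{i=1}^\ell\frac{c_i\,y^{i-1}}{(\ell+2i-1)!}\Bigr],\qquad y=(\gamma t)^2 .
\]
Let $\sum_iq_iy^{i-1}$ be the polynomial of degree below $r$ that interpolates $y^{-\ell/2}$ at the named times. These nodes lie in $[y_0,1]$, where $y_0=(\gamma/\kappa)^2$. By the mean value theorem, a divided difference of order $k<r$ has modulus at most
\[
 \binom{\ell/2+k-1}{k}y_0^{-\ell/2-k}\le(2/y_0)^{2\ell},
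\]
however close the nodes are. Newton's formula then gives $|q_i|\le(4/y_0)^{2\ell}$.

We can therefore compute a rational $\lambda_0$ with $\kappa^{-\cO(\ell)}\le\lambda_0\le1$ such that every $c_i=\lambda_0q_i(\ell+2i-1)!$ lies in $[-1,1]$. Set $x=-\lambda_0p_\psi$. The remaining response vanishes at all the named times, so every query can again be answered with polynomial overhead.

The algorithm determines $p_\psi$ to within $\cO(\epsilon/\lambda_0)\le\kappa^{\cO(\ell)-D}$. For a small enough absolute constant $c$, this is less than $2^{-3\ell-1}$, so $p_\psi$ is determined exactly. Since $M=\cO(\ell)$ and $D=\Theta(\ell)$, both claims follow.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, Near-optimal learning of local Lindbladians, arXiv:2606.20535.
\bibitem{LTW} L. Lewis, E. Tang, and J. Wright, Learning the structure of open quantum systems, arXiv:2606.30358.
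\bibitem{Franca} D. Stilck Fran\c{c}a, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Efficient and robust estimation of many-qubit Hamiltonians, Nat. Commun. \textbf{15}, 311 (2024).
\bibitem{Mobus} T. M\"obus, T. Bergamaschi, D. Stilck Fran\c{c}a, and C. Rouz\'e, Robust structure learning of $k$-local Lindbladians, arXiv:2606.23652.
\bibitem{Flammia} S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning, arXiv:2609.35265.
\bibitem{HKT} J. Haah, R. Kothari, and E. Tang, Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions, Nat. Phys. \textbf{20}, 1027 (2024).
\bibitem{Song} J. Song, Y. Zhang, X. Yuan, and Y. Wu, Efficient Lindbladian learning from constant-time Pauli responses, arXiv:2607.25795.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. \textbf{63}, 512 (2001).
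\bibitem{Bairey} E. Bairey, C. Guo, D. Poletti, N. H. Lindner, and I. Arad, Learning the dynamics of open quantum systems from their steady states, New J. Phys. \textbf{22}, 032001 (2020).
\bibitem{ChenYu} Z. Chen and Z. Yu, Learning arbitrary Lindbladians from time evolution, arXiv:2607.28610.
\bibitem{Ivashkov} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, and S. F. Yelin, Ansatz-free learning of Lindbladian dynamics in situ, arXiv:2603.05492.
\bibitem{Burgarth} D. Burgarth, K. Maruyama, and F. Nori, Coupling strength estimation for spin chains despite restricted access, Phys. Rev. A \textbf{79}, 020305(R) (2009).
\bibitem{Sone} A. Sone and P. Cappellaro, Hamiltonian identifiability assisted by a single-probe measurement, Phys. Rev. A \textbf{95}, 022335 (2017).
\bibitem{CCH} S. Chen, J. Cotler, and H.-Y. Huang, Quantum probe tomography, arXiv:2510.08499.
\bibitem{Liu} S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei, Learning many-body Hamiltonians using a local probe, arXiv:2610.02157.
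\bibitem{CEW} T. S. Cubitt, J. Eisert, and M. M. Wolf, Extracting dynamical equations from experimental data is NP hard, Phys. Rev. Lett. \textbf{108}, 120503 (2012).
\bibitem{Davis} P. J. Davis, \emph{Interpolation and Approximation} (Dover, 1975).
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities} (Springer, 1995).
\bibitem{Valiant} L. G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. \textbf{8}, 410 (1979).
\end{thebibliography}

\end{document}
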